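# One filter mimics the Wiener oracle for all decreasing spectra, pointwise and in norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian signal with independent Fourier coefficients is observed in white noise of intensity $\epsilon$. For variances $i^{-2\beta}$ with unknown $\beta$, Babenko and Belitser constructed a filter whose pointwise risk is at most $4+o(1)$ times the risk $R^*$ of the Wiener filter. We assume only that the variances are nonincreasing, and construct a filter whose pointwise risk is at most $R^*+C\epsilon^2(1+R^*/\epsilon^2)^{1/3}$ for every $\epsilon$, with an absolute constant $C$. The same filter has leading constant one in the uniform norm and in other seminorms in which the basis is bounded. In that generality the exponent $1/3$ becomes $2/3$, up to a logarithm. Both exponents are optimal. For power-law variances, the ratio of the two risks tends to one uniformly over seminorms, with no condition on the basis.

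*2020 Mathematics Subject Classification.* Primary 62M20, 62C12; Secondary 60G35, 62G05.

*Key words and phrases.* Empirical Bayes, isotonic regression, oracle inequality, pointwise risk, uniform norm, Wiener filter.

## 1. Introduction

Let a random signal $f$ be observed through
$$dX(t)=f(t)\,dt+\epsilon\,dW(t),\qquad 0\le t\le1, \tag{1}$$
where $W$ is a Wiener process independent of $f$ and $\epsilon>0$ is known. In an orthonormal basis $\{\phi_i\}$ we have $f=\sum_i\theta_i\phi_i$, and the data become
$$X_i=\theta_i+\epsilon\xi_i,\qquad i\in\mathbb N, \tag{2}$$
with independent standard normal $\xi_i$. We take the $\theta_i\sim\mathcal N(0,\tau_i^2)$ to be independent and call $(\tau_i^2)$ the spectrum. If the spectrum is known, the best estimator is the Wiener filter. Its risk $R^*$ is the oracle risk, and the question is how closely it can be approached when the spectrum is unknown.

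For a deterministic signal of unknown smoothness, estimating $f(t_0)$ costs a logarithmic factor (Lepski (1990)). Babenko and Belitser (2011, Theorem 3.1) showed that this factor is absent for the random signal with $\tau_i^2=i^{-2\beta}$, $\beta>1/2$. They assume that $|\phi_i|\le1$ and that $R^*$ is bounded below by a power of $\epsilon$, estimate $\beta$ by marginal likelihood on a grid, and prove that the plug-in filter satisfies
$$E\big(\hat f(t_0)-f(t_0)\big)^2\le(4+o(1))R^*,\qquad\epsilon\to0. \tag{3}$$
Belitser and Enikeeva (2008) had studied the corresponding $L_2$ problem. Knapik, Szabó, van der Vaart and van Zanten (2016) later analysed the marginal likelihood method for deterministic signals.

For the $L_2$ loss, much is known beyond one-parameter families. The blockwise Stein rule of Cavalier and Tsybakov (2001) mimics the best monotone linear filter with leading constant $1+o(1)$; see also Beran and Dümbgen (1998). Empirical Bayes estimation of ordered variances goes back to Deaton (1980); a recent treatment is Datta, Polson and Sokolov (2025). The work closest to ours is Ma, Foster and Stine (2015). In dimension $n$, they prove that the isotonic marginal likelihood rule exceeds the total squared error of the oracle by at most $4\sqrt{2n}\,\epsilon^2$. For related isotonic classes of shrinkage rules, Ghosh, Ignatiadis, Koehler and Lee (2025) obtain the faster rate $n^{-2/3}$ per coordinate, up to logarithms.

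These results control an unweighted sum of squared errors. Such a bound transfers to the pointwise Bayes risk when $\phi_i^2(t_0)$ does not depend on $i$. It does not cover a general functional, whose oracle risk may be much smaller than the $L_2$ remainder, and it does not cover losses such as the uniform norm.

We construct a single filter, which uses neither $t_0$ nor the loss, and prove the following. Write $R$ for its risk and $d=R^*/\epsilon^2$. For every nonincreasing spectrum, every $\epsilon>0$ and every point with $\sup_i|\phi_i(t_0)|\le1$,
$$R\le R^*+C\epsilon^2(1+d)^{1/3}, \tag{4}$$
where $C$ is an absolute constant (Theorem 3.1). If the loss is the square of a seminorm in which each $\phi_i$ has size at most one, then
$$R\le R^*+C\epsilon^2(1+d)^{2/3}\log^4(e+d) \tag{5}$$
(Theorem 4.1). In both cases $R/R^*\to1$ for every fixed positive nonincreasing spectrum (Corollary 4.1). Thus the constant $4$ in (3) becomes $1$, the parametric model is no longer needed, and the loss need not be pointwise.

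For the priors of Babenko and Belitser, the convergence is uniform over seminorms, whether or not the basis is bounded (Theorem 4.2). Finally, the order of the remainder in (4), and the exponent in (5), cannot be improved even in a shrinking neighbourhood of a power law (Theorem 5.1).

Several ingredients are borrowed. The filter is a thresholded form of the max–min formula of isotonic regression. The analysis of that formula by martingale inequalities is classical; see Zhang (2002), and Anevski and Soulier (2011) for isotonic estimation of spectra. We also use the standard comparison of Rademacher and Gaussian sums (Ledoux and Talagrand (1991)) and Assouad's method (Tsybakov (2009)). Efficiency uniformly over linear functionals is a familiar criterion in kriging (Stein (1999)).

## 2. Preliminaries

Let $\mathcal M$ be the set of spectra with $\tau_1^2\ge\tau_2^2\ge\dots\ge0$ and $\sum_i\tau_i^2<\infty$. All spectra below belong to $\mathcal M$. They may depend on $\epsilon$ unless stated otherwise. Put
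$$s_i=\frac{\tau_i^2}{\epsilon^2},\qquad v_i=1+s_i,\qquad w_i=\frac{s_i}{v_i},\qquad Y_i=\frac{X_i}{\epsilon}=\sqrt{v_i}\,\eta_i. \tag{6}$$
The $\eta_i$ are independent and standard normal. The Wiener filter is $\tilde\theta_i=w_iX_i$. Its errors can be written as $\tilde\theta_i-\theta_i=\epsilon\sqrt{w_i}\,\zeta_i$, where the $\zeta_i$ are independent standard normal variables, independent of $X$.

The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated. For a random variable $Z$ we write $\|Z\|_q=(E|Z|^q)^{1/q}$.

*Remark 2.1.* Babenko and Belitser (2011) introduce the priors $\tau_i^2=i^{-2\beta+\delta}\epsilon^{\delta/\beta}$, $\delta<2\beta-1$, and prove (3) for $\delta=0$. All these priors belong to $\mathcal M$ and have the form
$$s_i=(N/i)^p,\qquad p>1, \tag{7}$$
with $p=2\beta-\delta$ and $N=\epsilon^{-1/\beta}$.

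We describe a loss by a countable family $\mathcal A$ of real sequences $a=(a_i)$. We require that $\sum_ia_i^2\tau_i^2<\infty$ for each $a\in\mathcal A$, and that $\bar a_i=\sup_{a\in\mathcal A}|a_i|<\infty$ for each $i$. Define
$$R_{\mathcal A}(\hat\theta)=E\sup_{a\in\mathcal A}\Big(\sum_ia_i(\hat\theta_i-\theta_i)\Big)^2,\qquad R^*_{\mathcal A}=R_{\mathcal A}(\tilde\theta),\qquad d=\frac{R^*_{\mathcal A}}{\epsilon^2}. \tag{8}$$
By a seminorm we always mean a supremum of this kind. The loss is convex and even, and the posterior is symmetric about $\tilde\theta$. Hence the Wiener filter minimizes $R_{\mathcal A}$ for every $\mathcal A$. We call $\mathcal A$ *normalized* if $\bar a_i\le1$ for all $i$.

*Remark 2.2.* The single sequence $a_i=\phi_i(t_0)$ gives the pointwise risk, and then $d=\sum_ia_i^2w_i$. The sequences $(\phi_i(t))$ with rational $t$ give the uniform norm for continuous signals. The $L_r$ norms are obtained by duality. If $|\phi_i|\le K$, all these families become normalized after division by $K$. Values of derivatives and Hölder seminorms typically give unbounded $\bar a_i$.

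**Lemma 2.1.** *Let $\chi_n$ be the mean of the first $n$ terms of a sequence of independent $\chi^2_1$ variables. For $m\ge1$, $y>0$ and $q\ge1$,*
$$P\Big\{\sup_{n\ge m}|\chi_n-1|>y\Big\}\le2e^{-cm\min(y,y^2)},\qquad\Big\|\sup_{n\ge m}|\chi_n-1|\Big\|_q\le\frac{C_q}{\sqrt m}. \tag{9}$$
*If $m>2q$, then also*
$$E\sup_{n\ge m}\chi_n^{-q}\le C_q. \tag{10}$$

*Proof.* The sequence $(\chi_n)$ is a reversed martingale. Apply Doob's inequality to $e^{z\chi_n}$ and optimize over $z$. This gives the Chernoff bound $(xe^{1-x})^{m/2}$ for $P\{\sup_{n\ge m}\chi_n>x\}$ when $x>1$, and for $P\{\inf_{n\ge m}\chi_n<x\}$ when $0<x<1$. The first part of (9) follows, and the second follows by integration. The lower tail is at most $(ex)^{m/2}$. This proves (10) for the least integer $m>2q$, and the left side of (10) decreases in $m$. $\square$

For $\sigma\in\mathbb R^n$ put
$$G_n(\sigma)=\Big\|\sup_{a\in\mathcal A}\Big|\sum_{i\le n}a_i\sigma_i\zeta_i\Big|\Big\|_2 .$$
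This function is homogeneous, subadditive and even in each coordinate, so it is nondecreasing in each $|\sigma_i|$. The triangle inequality gives $G_n(\sigma)\le\sum_{i\le n}\bar a_i|\sigma_i|$. Jensen's inequality, conditionally on $\zeta_1,\dots,\zeta_n$, gives $G_n\big((\sqrt{w_i})_{i\le n}\big)\le\sqrt d$.

The next lemma reduces every loss to the errors in the individual weights.

**Lemma 2.2.** *Let $\hat\theta_i=\hat w_iX_i$, where the $\hat w_i\in[0,1]$ are functions of $(|Y_j|)_{j\ge1}$ and almost surely only finitely many are nonzero. Put $D_i=|\hat w_i-w_i|\,|Y_i|$. If $\mathcal A=\{a\}$, then*
$$R_{\mathcal A}(\hat\theta)\le R^*_{\mathcal A}+\epsilon^2\sum_ia_i^2ED_i^2. \tag{11}$$
*For any $\mathcal A$,*
$$R_{\mathcal A}(\hat\theta)\le\epsilon^2\sup_nE\,G_n\Big(\big(\sqrt{w_i+2D_i^2}\,\big)_{i\le n}\Big)^2. \tag{12}$$

*Proof.* The series in (8) converge almost surely. By Fatou's lemma it suffices to bound the risk with all sums restricted to $i\le n$.

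Condition on $(|Y_j|)_{j\ge1}$. The signs of the $Y_j$ remain independent and symmetric. Hence $\big((\hat\theta_i-\theta_i)/\epsilon\big)_{i\le n}$ has the conditional law of
$$\big(D_i\operatorname{sign}\zeta_i'+\sqrt{w_i}\,\zeta_i\big)_{i\le n},$$
where $(\zeta_i')$ is a new independent standard normal sequence. These coordinates are conditionally independent and centred, which proves (11).

Next, $\operatorname{sign}\zeta'_i=\sqrt{\pi/2}\,E(\zeta_i'\mid\operatorname{sign}\zeta_i')$. By Jensen's inequality, replacing $\operatorname{sign}\zeta_i'$ by $\sqrt{\pi/2}\,\zeta_i'$ cannot decrease the conditional risk. The new coordinates are conditionally independent and normal, with variances $w_i+\frac\pi2D_i^2\le w_i+2D_i^2$. This proves (12). $\square$

## 3. Adaptive filtering by monotone empirical Bayes

For a sequence $(x_j)$, let $\overline{x}[l,r]$ denote the mean of $x_l,\dots,x_r$. The thresholds
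$$\kappa_k=\frac{2+\log k}{\sqrt k},\qquad k\ge1,$$
decrease from $\kappa_1=2$ to $0$. For $i>20$ and $k\ge1$ define
$$S_{i,k}=\min_{1\le l\le i-20}\overline{Y^2}[l,i+k-1]-1,\qquad\hat s_i=\sup_{k\ge1}S_{i,k}\,I\{S_{i,k}>\kappa_k\}. \tag{13}$$
Our filter is
$$\hat f=\sum_i\hat\theta_i\phi_i,\qquad\hat\theta_i=\hat w_iX_i,\qquad\hat w_i=\frac{\hat s_i}{1+\hat s_i}, \tag{14}$$
where $\hat s_i=\infty$ and $\hat w_i=1$ for $i\le20$. Write $\hat v_i=1+\hat s_i$. Since $\hat v_i\ge1$ and $\kappa_k\le2$,
$$\hat v_i\ge(1+S_{i,k})/3\qquad\text{for all } i>20,\ k\ge1. \tag{15}$$

The sum in (14) is almost surely finite. Indeed, $\sum_js_j\eta_j^2<\infty$ almost surely, so the law of the iterated logarithm gives $\overline{Y^2}[1,r]-1\le\kappa_r$ for all large $r$. For large $i$ we therefore have $S_{i,k}\le\kappa_{i+k-1}\le\kappa_k$ for every $k$. Thus Lemma 2.2 applies.

*Remark 3.1.* In finite dimension, with $\kappa_k=0$ and $l\le i$, formula (13) is the isotonic marginal likelihood estimator studied by Ma, Foster and Stine (2015). The number $20$ serves only to provide negative moments of the averages. The threshold depends on how far the window extends to the right of $i$. A small positive weight is therefore assigned only when many later observations support it. This will make the errors in the infinite tail summable.

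We first bound the error at a single frequency. For $1\le m<i$ and $s_i>0$ put
$$\Delta_{i,m}=\frac{s_{i-m}-s_{i+m}}{v_i},\qquad L_i=\log\Big(e+\frac1{s_i}\Big).$$

**Lemma 3.1.** *For every $i$,*
$$\|D_i^2\|_4\le C/v_i. \tag{16}$$
*If $s_i>0$, $q\ge2$, $13q\le m<i$ and $\Delta_{i,m}\le1/2$, then*
$$\|D_i^2\|_q\le\frac{C_qL_i^2}{v_i}\Big(\frac1m+\Delta_{i,m}^2\Big). \tag{17}$$

*Proof.* We have $D_i^2=(1/\hat v_i-1/v_i)^2v_i\eta_i^2$. For $i\le20$ this equals $\eta_i^2/v_i$.

For $i>20$ put $B_0=\min_{l\le i-20}\overline{\eta^2}[l,i]$. Monotonicity of the spectrum and (15) with $k=1$ give $\hat v_i\ge v_iB_0/3$. Hence
$$D_i^2\le v_i^{-1}\eta_i^2(1+9B_0^{-2}).$$
By Hölder's inequality and (10), $\|\eta_i^2B_0^{-2}\|_4\le\|\eta_i^2\|_{36}\|B_0^{-2}\|_{9/2}\le C$. This proves (16).

For (17), write $\Delta=\Delta_{i,m}$ and consider two families of windows:
$$[i-m,r],\quad r\ge i,\qquad\text{and}\qquad[l,i+m-1],\quad1\le l\le i-20.$$
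Let $Z$ be the supremum of $|\overline{\eta^2}-1|$ over both families, and let $B$ be the minimum of $\overline{\eta^2}$ over the second. Each family has one fixed endpoint, and all lengths are at least $m>12q$. Lemma 2.1 gives $\|Z\|_{6q}\le C_qm^{-1/2}$ and $EB^{-6q}\le C_q$.

Taking $l=i-m$ in (13), we get $1+S_{i,k}\le v_i(1+\Delta)(1+Z)$ for all $k$. Consequently
$$\hat s_i-s_i\le2v_i(\Delta+Z).$$
In the other direction, $1+S_{i,m}\ge v_{i+m}B\ge v_i(1-\Delta)B$. Together with (15), this yields
$$s_i-S_{i,m}\le v_i(\Delta+Z),\qquad\hat v_i\ge v_iB/6.$$

To bound $s_i-\hat s_i$ we distinguish three cases, which cover all possibilities.

- If $S_{i,m}>\kappa_m$, then $s_i-\hat s_i\le s_i-S_{i,m}$.
- If $S_{i,m}\le\kappa_m\le s_i/2$, then $s_i-\hat s_i\le s_i\le2(s_i-S_{i,m})$.
- If $s_i<2\kappa_m$, then $\kappa_m\le Cm^{-1/4}$ implies $m\le Cs_i^{-4}$. Hence $2+\log m\le CL_i$, and $s_i-\hat s_i\le2\kappa_m\le CL_im^{-1/2}$.

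In all cases $|\hat s_i-s_i|\le Cv_i(\Delta+Z+L_im^{-1/2})$. Therefore
$$D_i^2=\frac{\eta_i^2(\hat s_i-s_i)^2}{v_i\hat v_i^2}\le\frac C{v_i}\,\eta_i^2\,B^{-2}\,\big(\Delta+Z+L_im^{-1/2}\big)^2.$$
Hölder's inequality with three exponents equal to $3q$ gives (17). $\square$

We treat separately the event that a weak coefficient receives far too much weight. Put
$$V_i=D_i\,I\{s_i\le1/4,\ \hat s_i>8s_i\},\qquad U_i=D_i^2-V_i^2.$$
Then $0\le U_i\le D_i^2$, and
$$U_i\le Cs_i^2\eta_i^2\qquad\text{if }s_i\le1/4. \tag{18}$$
In particular, $U_i=0$ when $s_i=0$. Below, $u$ ranges over $\{1,\frac12,\frac14,\dots\}$, and $n_u=\#\{j:s_j>u/2\}$.

**Lemma 3.2.** *For $i>n_u$, let $e_{i,u}=1$ if $i\le n_u+20$, and let*
$$e_{i,u}=\exp\{-cu^2(i-n_u)-c\log^2(e/u)\}$$
*otherwise. For a sufficiently small absolute $c$,*
$$\|V_i\|_2\le C\sum_{u\ge4s_i}u\,e_{i,u}. \tag{19}$$
*Consequently,*
$$\sum_i\|V_i\|_2\le C. \tag{20}$$

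*Proof.* We may assume $s_i\le1/4$. Let $E_{i,1}=\{\hat s_i>1\}$ and $E_{i,u}=\{u<\hat s_i\le2u\}$ for $u<1$. If $V_i\ne0$, then $E_{i,u}$ occurs for some $u\ge4s_i$, and on that event $V_i\le2u|Y_i|$. By the Cauchy–Schwarz inequality,
$$\|V_i\|_2\le C\sum_{u\ge4s_i}u\,P(E_{i,u})^{1/4}.$$
Note that $u\ge4s_i$ implies $i>n_u$.

Suppose $i>n_u+20$. On $E_{i,u}$ there is a $k$ with $S_{i,k}>u$ and $\kappa_k\le2u$. The last inequality first gives $k\ge u^{-2}$, and then
$$u^2k\ge\big(1+\tfrac12\log k\big)^2\ge\log^2(e/u).$$
Take $l=n_u+1$ in (13). Since $v_j\le1+u/2$ for $j>n_u$,
$$\overline{\eta^2}[n_u+1,i+k-1]>\frac{1+u}{1+u/2}\ge1+\frac u3.$$
This window has a fixed left endpoint, and its length is at least $\frac12\{i-n_u+u^{-2}\log^2(e/u)\}$. Now (9) gives $P(E_{i,u})^{1/4}\le Ce_{i,u}$, which proves (19).

Summing first over $i>n_u$, we obtain
$$\sum_i\|V_i\|_2\le C\sum_uu\big(20+u^{-2}e^{-c\log^2(e/u)}\big)\le C.\qquad\square$$

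To handle the $U_i$, we group the frequencies by their signal-to-noise ratio. For $j\in\mathbb Z$ put
$$I_j=\{i:2^j\le s_i<2^{j+1}\},\quad h_j=\min(1,2^j),\quad H_j=\max(1,2^j),\quad\Lambda_j=\log(e/h_j).$$
Each $I_j$ is a finite, possibly empty, interval of integers. On it we have $h_j/2\le w_i\le2h_j$, $v_i\ge H_j$ and $L_i\le2\Lambda_j$. The point of the next bound is that it does not involve the length of $I_j$.

**Lemma 3.3.** *For all $j\in\mathbb Z$ and $\lambda>0$,*
$$\sum_{i\in I_j}\big\|(U_i-\lambda w_i)_+\big\|_2\le\frac C{H_j}\min\Big\{\Lambda_j^3\sqrt{\frac{h_j}\lambda},\ \Lambda_j^4\,\frac{h_j}\lambda\Big\}. \tag{21}$$

*Proof.* We drop the index $j$ from $h,H,\Lambda$. For $i\in I_j$ let
$$g_i=\min\Big\{w_i^2,\ \min_{1\le m<i}\big(m^{-1}+\Delta_{i,m}^2\big)\Big\},$$
where an empty minimum is $+\infty$. We first show that
$$\|U_i\|_4\le C\Lambda^2H^{-1}g_i. \tag{22}$$
If $g_i\ge1/52$, this follows from (16). If $g_i=w_i^2<1/52$, then $s_i<1/4$ and it follows from (18). Otherwise $g_i=m^{-1}+\Delta_{i,m}^2<1/52$ for some $m$, and (17) applies with $q=4$.

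Next let $n(x)=\#\{i\in I_j:g_i>x\}$. Clearly $n(x)=0$ for $x\ge4h^2$. For $0<x<4h^2$, take $m=\lceil2/x\rceil\le6/x$. At most $2m$ indices $i\in I_j$ have $i-m\notin I_j$ or $i+m\notin I_j$.

Consider the sum of $\Delta_{i,m}$ over the other indices of $I_j$. Each increment $s_r-s_{r+1}$ inside $I_j$ is counted at most $2m$ times. The sum is therefore at most $2m\,2^j/(1+2^j)\le2mh$. For these indices, $g_i>x$ forces $\Delta_{i,m}>\sqrt{x/2}$. Using $1\le2h/\sqrt x$, we obtain
$$n(x)\le2m+2mh\sqrt{2/x}\le Chx^{-3/2}. \tag{23}$$

Put $\mu=\lambda h/\Lambda^2$. Since $(U-y)_+\le\min(U,U^2/y)$ for $U\ge0$ and $y>0$, (22) gives
$$\big\|(U_i-\lambda w_i)_+\big\|_2\le C\Lambda^2H^{-1}\min(g_i,g_i^2/\mu).$$
By (23),
$$\sum_{i\in I_j}\min(g_i,g_i^2/\mu)\le2\int_0^{4h^2}\min(1,x/\mu)\,n(x)\,dx\le C\min\Big(\frac h{\sqrt\mu},\frac{h^2}\mu\Big).$$
Substituting the value of $\mu$ proves (21). $\square$

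We can now prove the pointwise oracle inequality.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $\epsilon>0$, let the spectrum belong to $\mathcal M$, and let $|\phi_i(t_0)|\le1$ for all $i$. Let $R^*$ be the risk of the Wiener filter at $t_0$. Then the filter (14) satisfies*
$$E\big(\hat f(t_0)-f(t_0)\big)^2\le R^*+C\epsilon^2\Big(1+\frac{R^*}{\epsilon^2}\Big)^{1/3}.$$
*The same holds for every functional $\sum_ia_i\theta_i$ with $|a_i|\le1$.*

*Remark 3.2.* For the priors of Remark 2.1 and $\epsilon\le1$, we have $d\le\sum_iw_i\le C_p\epsilon^{-1/\beta}$. The risk is therefore at most $R^*+C_p\epsilon^{2-1/(3\beta)}$, uniformly in $t_0$. No lower bound on $R^*$ is assumed.

*Proof.* By (11), for every $\lambda>0$ the excess risk is at most
$$\epsilon^2\sum_ia_i^2\big(EU_i+EV_i^2\big)\le\epsilon^2\Big\{\lambda d+\sum_iE(U_i-\lambda w_i)_++\sum_iEV_i^2\Big\}.$$
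The last sum is bounded by (20). By Lemma 3.3, the middle sum is at most
$$C\lambda^{-1/2}\sum_{j\in\mathbb Z}H_j^{-1}\Lambda_j^3h_j^{1/2}\le C\lambda^{-1/2}.$$
It remains to take $\lambda=(1+d)^{-2/3}$. $\square$

## 4. Adaptive filtering in a general seminorm

In this section $\hat\theta$ is still the filter (14).

**Theorem 4.1.** *There is an absolute constant $C$ such that, for every $\epsilon>0$, every spectrum in $\mathcal M$ and every normalized $\mathcal A$ with $d=R^*_{\mathcal A}/\epsilon^2<\infty$,*
$$R_{\mathcal A}(\hat\theta)\le R^*_{\mathcal A}+C\epsilon^2(1+d)^{2/3}\log^4(e+d).$$

*Proof.* Let $0<\lambda\le1$ and put
$$T_i=\frac{(U_i-\lambda w_i)_+}{\sqrt{w_i}}+\sqrt2\,V_i,$$
where the first term is zero if $w_i=0$. The inequality $\sqrt{w+2U}\le\sqrt w+U/\sqrt w$ gives
$$\sqrt{w_i+2D_i^2}\le(1+\lambda)\sqrt{w_i}+T_i.$$
By (12), the properties of $G_n$ and Minkowski's inequality,
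$$\epsilon^{-1}R_{\mathcal A}(\hat\theta)^{1/2}\le(1+\lambda)\sqrt d+\sum_i\bar a_i\|T_i\|_2. \tag{24}$$

To bound the last sum, use (20), the first bound in (21) when $h_j\ge\lambda$, and the second when $h_j<\lambda$. This gives
$$\sum_i\|T_i\|_2\le C+\frac C{\sqrt\lambda}\sum_{j:\,h_j\ge\lambda}\frac{\Lambda_j^3}{H_j}+\frac C\lambda\sum_{j:\,h_j<\lambda}\Lambda_j^4h_j^{1/2}\le\frac{C\log^4(e/\lambda)}{\sqrt\lambda}. \tag{25}$$
With $\lambda=(1+d)^{-1/3}$, the right side of (24) is at most $\sqrt d+C(1+d)^{1/6}\log^4(e+d)$. Square this bound and use $\log^4(e+d)\le C(1+d)^{1/3}$. $\square$

Theorem 4.1 gives asymptotic efficiency whenever $d\to\infty$. For a fixed spectrum, even this condition is unnecessary.

**Corollary 4.1.** *Fix a spectrum in $\mathcal M$ with all $\tau_i>0$ and a normalized family $\mathcal A$, neither depending on $\epsilon$. If $0<R^*_{\mathcal A}<\infty$, then $R_{\mathcal A}(\hat\theta)/R^*_{\mathcal A}\to1$ as $\epsilon\to0$.*

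*Proof.* The ratio is at least one. For each fixed $i$ we have $s_i\to\infty$ and $w_i\to1$.

Suppose first that $\bar a_i\to0$, and fix $\lambda\in(0,1]$. By (16), $\|T_i\|_2\to0$ for each $i$. By (25), $\sum_i\|T_i\|_2$ stays bounded. Hence $\sum_i\bar a_i\|T_i\|_2\to0$. Also $d\ge\sup_i\bar a_i^2w_i$ stays away from zero. Thus (24) bounds the upper limit of the ratio by $(1+\lambda)^2$, and $\lambda$ is arbitrary.

Suppose now that $\limsup_i\bar a_i>0$. Lévy's inequality (Ledoux and Talagrand (1991), Proposition 2.3) states that independent symmetric random vectors $Z_1,\dots,Z_n$ satisfy
$$P\Big\{\max_i\|Z_i\|>x\Big\}\le2P\Big\{\Big\|\sum_iZ_i\Big\|>x\Big\}$$
in any seminorm. It gives $2d\ge E\max_{i\le n}\bar a_i^2w_i\zeta_i^2$. Letting $\epsilon\to0$ and then $n\to\infty$, we see that $d\to\infty$. Theorem 4.1 completes the proof. $\square$

For power laws the normalization can be dropped, and the convergence is uniform in the loss.

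**Theorem 4.2.** *Let (7) hold with $N\ge2$, and let*
$$0<\gamma<\gamma_p=\min\Big\{\frac23,\frac p{2p-1}\Big\}.$$
*There is a constant $C_{p,\gamma}$ such that, for every family $\mathcal A$, normalized or not,*
$$R_{\mathcal A}(\hat\theta)\le\big(1+C_{p,\gamma}N^{-\gamma}\big)R^*_{\mathcal A}.$$

*Remark 4.1.* Since $\gamma_p>1/2$, for all priors of Remark 2.1 the ratio is $1+O(\epsilon^{1/(2\beta)})$. This holds uniformly over bases, points, derivatives and seminorms for which the oracle risk is finite and positive.

*Proof.* Constants in this proof depend on $p$ and $\gamma$. Put $M=\sup_iD_i^2/w_i$. By (12), $R_{\mathcal A}(\hat\theta)\le(1+2EM)R^*_{\mathcal A}$, so it suffices to show that $EM\le CN^{-\gamma}$.

Fix $q\ge2$ with $2/q<\gamma_p-\gamma$. Let $N_*=N^{2p/(2p-1)}\le N^2$, so that $s_i\ge i^{-1/2}$ exactly when $i\le N_*$. Let $i_0\ge16$ be a sufficiently large constant. We consider three ranges of indices.

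*The range $i\le i_0$.* By (16), $\sum_{i\le i_0}ED_i^2/w_i\le C\sum_{i\le i_0}s_i^{-1}\le CN^{-p}$.

*The range $i_0<i\le N_*$.* Here $w_i\ge\frac12i^{-1/2}$ and $L_i\le C\log N$. Take $m=\lceil c_0(i/w_i)^{2/3}\rceil$. Choosing first $c_0$ small and then $i_0$ large, we have $13q\le m\le3c_0i\le i/2$. The mean value theorem then gives $\Delta_{i,m}\le C_pw_im/i\le1/2$. By (17),
$$\|D_i^2/w_i\|_q\le C(\log N)^2\,v_i^{-1}w_i^{-1/3}i^{-2/3}.$$

For $i\le N$ we have $w_i\ge1/2$ and $v_i^{-1}\le(i/N)^{2/3}$, so $v_i^{-1}w_i^{-1/3}i^{-2/3}\le CN^{-2/3}$. For $N<i\le N_*$ the same quantity is at most $Cs_i^{-1/3}i^{-2/3}$. The function $s_i^{-1/3}i^{-2/3}$ is monotone in $i$, with values $N^{-2/3}$ at $N$ and $N_*^{-1/2}$ at $N_*$. Hence, throughout this range,
$$\|D_i^2/w_i\|_q\le CN^{-\gamma_p}(\log N)^2.$$
The expected maximum over the range is therefore at most $CN_*^{1/q}N^{-\gamma_p}(\log N)^2\le CN^{-\gamma}$.

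*The range $i>\max(i_0,N_*)$.* Here $s_i\le1/4$. By (18), the expected supremum of $U_i/w_i$ over this range is at most
$$C\Big(\sum_{i>N_*}s_i^q\Big)^{1/q}\le CN_*^{1/q-1/2}\le CN^{-\gamma}.$$
If $u\ge4s_i$, then $n_u\le2^{-1/p}i$, so $i-n_u\ge ci>20$ when $i_0$ is large. Splitting the sum in (19) at $u=i^{-1/4}$ gives $\|V_i\|_2\le Ce^{-c\log^2i}$. Since $w_i\ge i^{-p}/2$, the sum of $EV_i^2/w_i$ over this range is at most
$$C\sum_{i>N}i^pe^{-c\log^2i}\le C/N.$$
Adding the three contributions proves the theorem. $\square$

## 5. Lower bounds

Fix $\epsilon>0$, $p>1$ and an integer $N\ge4$, and put $s_i^0=(N/i)^p$. Let $\mathcal M_{p,N}$ consist of the spectra in $\mathcal M$ with
$$\sup_i\big|\log(s_i/s_i^0)\big|\le2pN^{-1/3}.$$
The estimators in the next theorem may depend on $p$, $N$ and the loss.

**Theorem 5.1.** *There is $c_p>0$, depending only on $p$, such that the following statements hold.*

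*(i) Let $|a_i|\le1$ and $\sum_{N<i\le2N}a_i^2\ge N/4$, and put $\mathcal A=\{a\}$. For every estimator $T$ there is a spectrum in $\mathcal M_{p,N}$ for which*
$$E\Big(T-\sum_ia_i\theta_i\Big)^2\ge R^*_{\mathcal A}+c_p\epsilon^2(1+d)^{1/3}.$$

*(ii) Let $\mathcal A$ consist of the sequences with $a_i=\pm1$ for $N<i\le2N$ and $a_i=0$ otherwise. For every estimator $\check\theta$ there is a spectrum in $\mathcal M_{p,N}$ for which*
$$R_{\mathcal A}(\check\theta)\ge R^*_{\mathcal A}+c_p\epsilon^2(1+d)^{2/3}.$$

*Remark 5.1.* For the trigonometric basis, $a_i=\phi_i(t_0)/\sqrt2$ satisfies the condition in (i) at every point $t_0$. The theorem establishes optimality over monotone spectra. We do not claim that the remainders are optimal within the one-parameter family $i^{-2\beta}$, or that the power of the logarithm in Theorem 4.1 is optimal.

*Proof.* Constants in this proof depend on $p$. Divide $\{N+1,\dots,2N\}$ into consecutive blocks with lengths between $m$ and $2m$, where $m=\lfloor N^{2/3}\rfloor$. On a block $J=\{l,\dots,r\}$, let $s_i$ be constant and equal to either $s_l^0$ or $s_{r+1}^0$. Elsewhere let $s_i=s_i^0$. Every such choice belongs to $\mathcal M_{p,N}$. We choose the values on the blocks independently, with equal probabilities, and bound the average excess risk from below.

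The two values on a block lie in $[3^{-p},1]$ and differ by an amount between $cN^{-1/3}$ and $CN^{-1/3}$. The corresponding Wiener weights therefore differ by some $\rho_J$ with $cN^{-1/3}\le\rho_J\le1$.

Let $v_\pm$ be the two possible variances of $Y_i$ on $J$, and let $\psi_J^\pm$ be the two densities of $(Y_i)_{i\in J}$. Then $\sqrt{\psi_J^+\psi_J^-}$ equals the constant
$$\Big(1-\Big(\frac{v_+-v_-}{v_++v_-}\Big)^2\Big)^{|J|/4}\ge c$$
times the density of independent centred normal variables with variance $2v_+v_-/(v_++v_-)\ge1$. By the Cauchy–Schwarz inequality, for $i\in J$,
$$\int_{|y_i|\ge1}\min(\psi_J^+,\psi_J^-)\,dy\ge\frac12\Big(\int_{|y_i|\ge1}\sqrt{\psi_J^+\psi_J^-}\,dy\Big)^2\ge c. \tag{26}$$

(i) For a fixed spectrum, the excess risk is $E(T-\sum_ia_iw_iX_i)^2$. Its average is at least the expected conditional variance of $\sum_ia_iw_iX_i$ given $X$, the weights now being random. The choices on different blocks are conditionally independent given $X$. This expected variance therefore equals
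$$\epsilon^2\sum_J\rho_J^2\int\Big(\sum_{i\in J}a_iy_i\Big)^2\frac{\psi_J^+\psi_J^-}{2(\psi_J^++\psi_J^-)}\,dy.$$
The cross terms vanish, because the densities are even in each coordinate. The fraction is at least $\frac14\min(\psi_J^+,\psi_J^-)$. By (26), the average excess risk is at least
$$c\epsilon^2N^{-2/3}\sum_{N<i\le2N}a_i^2\ge c\epsilon^2N^{1/3}.$$
All spectra in the construction have $d\le\sum_iw_i\le CN$, and (i) follows.

(ii) The loss is $\big(\sum_{N<i\le2N}|\check\theta_i-\theta_i|\big)^2$. Given $X$ and the spectrum, the variables $(\check\theta_i-\theta_i)/\epsilon$ are independent with laws $\mathcal N(z_i,w_i)$, where $z_i=\check\theta_i/\epsilon-w_iY_i$.

The function $F_i(z)=E|z+\sqrt{w_i}\,\zeta_i|$ is even and convex. Its second derivative is twice the $\mathcal N(0,w_i)$ density. Since $c\le w_i\le1$ for $N<i\le2N$,
$$F_i(0)\ge c,\qquad F_i(z)\ge F_i(0)+c\min(z^2,1).$$
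Expand the square in the loss and compare with the oracle, for which all $z_i$ are zero. The diagonal terms do not decrease. The off-diagonal terms show that the excess risk is at least
$$c\epsilon^2(N-1)\sum_{N<i\le2N}E\min(z_i^2,1).$$

Let $i\in J$, and fix the choices on the other blocks. For the same data, the two possible values of $z_i$ differ by $\rho_J|Y_i|$. On $\{|Y_i|\ge1\}$, one of them has modulus at least $\rho_J/2$. By (26), the average of $E\min(z_i^2,1)$ is at least $c\rho_J^2\ge cN^{-2/3}$.

The average excess risk is thus at least $c\epsilon^2N^{4/3}$. Since $d\le N^2$, this proves (ii). $\square$
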